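\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\oo}{o}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Work}{Work}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\med}{med}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
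\newcommand{\eps}{\varepsilon}

\title{Optimal Adaptive Refinement for the Stochastic Approximation\\ of the Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Spence accelerate the nested stochastic approximation of the value-at-risk by refining each inner Monte Carlo average until it is clear of the current iterate.
We ask how much refinement can achieve on its own, and by which strategy.
We first show that a threshold strategy amounts to comparing the iterate with one random variable that does not depend on it.
Refinement therefore preserves convexity, and the saturation factor meant to restore convexity can be dropped.
If the cash flows have $p$ conditional moments, the unsaturated scheme reaches an accuracy $\eps$ at cost $\OO(\eps^{-\frac52})$ for $p>3$, and at cost $\eps^{-2-\frac1{p-1}}$ up to logarithms for $2<p\leq3$.
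We prove matching lower bounds for all stopping rules and all algorithms that extract one gradient per scenario.
For Gaussian cash flows, we identify the asymptotically best strategy as Chernoff's sequential test, with the exact constant in the trade-off between bias and work.
As a by-product, the unsaturated multilevel scheme, so far a heuristic, has complexity $\OO(\eps^{-2}|\ln\eps|^2)$.
\medskip

\noindent
{\bf Keywords.}
stochastic approximation~; value-at-risk~; nested Monte Carlo~; adaptive refinement~; sequential testing~; lower bounds

\noindent
{\bf MSC.} Primary 65C05, 62L20; secondary 62L10, 62C20, 91G60
\end{minipage}
\end{center}

\section{Introduction}

The value-at-risk (VaR) of a portfolio is a quantile of its future loss.
This loss is often a conditional expectation of later cash flows.
Each scenario must then be valued by an inner Monte Carlo average, whose noise biases the quantile.
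Gordy and Juneja \cite{GJ10} show that uniform inner sampling reaches an accuracy $\eps$ with $\OO(\eps^{-3})$ cash flows.
The nested stochastic approximation (NSA) scheme of Barrera et al.~\cite{Bar19} feeds such averages to the Robbins-Monro recursion of Bardou et al.~\cite{BFP09}.
Cr\'epey et al.~\cite{CFL25} prove that it has the same complexity, which they lower to $\OO(\eps^{-\frac52})$ by a multilevel scheme.

The recursion only needs to know on which side of the iterate the loss lies, and few inner samples suffice when the two are far apart.
For the probability that the loss exceeds a fixed level, Broadie et al.~\cite{BDM11} use this observation to bring the exponent of the complexity down to essentially $\frac52$.
Giles and Haji-Ali \cite{GH19} and Haji-Ali et al.~\cite{HST22} combine it with multilevel Monte Carlo and reach $\OO(\eps^{-2}|\ln\eps|^2)$, a complexity that Xu and Wang \cite{XW26} obtain by preintegration.
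Cr\'epey, Frikha, Louzi and Spence \cite{CFLS} carry the idea over to the VaR.
Their adaptive nested and multilevel schemes, adNSA and adMLSA, cost $\OO(\eps^{-\frac52}|\ln\eps|^\frac12)$ and $\OO(\eps^{-2}|\ln\eps|^\frac52)$ in their most favorable framework.
With only $p$ moments, their bound for adNSA is $\OO(\eps^{-\frac52-\frac2p})$, which improves on NSA only if $p>4$.

The setting of \cite{CFLS} has a feature that is absent at a fixed level: the law of the refined sample depends on the iterate.
It is argued there that the mean field of the recursion may consequently fail to be monotone and have several roots.
The refinement thresholds are therefore widened along the iterations by a \emph{saturation factor}, which enters all of the above complexities.
The unsaturated variants, u-adNSA and u-adMLSA, are run as heuristics \cite[Section~6.4]{CFLS}.
It is thus unclear which part of the cost is due to the strategy and which part is due to the problem.
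\emph{Among all ways of deciding when to stop refining, which is the best, and what does it cost?}
\\

We answer this question in three steps.
First, we show that monotonicity is never lost.
For every threshold strategy, there is a random variable, which we call the \emph{virtual loss}, that lies on the same side of each possible iterate as the sample refined around that iterate (Theorem~\ref{thm:virtual}).
Hence u-adNSA is an ordinary Robbins-Monro scheme for a quantile of the virtual loss.

Second, we determine the complexity of refinement.
Over a class of smooth models with $p$ conditional moments, u-adNSA costs
\begin{equation*}
\OO(\eps^{-\frac52})\quad\text{if $p>3$},
\qquad
\OO(\eps^{-2-\frac1{p-1}}|\ln\eps|^\frac{p}{p-1})\quad\text{if $2<p\leq3$}
\end{equation*}
(Theorem~\ref{thm:upper}).
No algorithm that extracts one refined gradient per scenario can improve the first order, or the exponent of the second, whatever its stopping rules, step sizes and post-processing (Theorem~\ref{thm:lower}).
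Refinement thus starts to pay off at two moments, and has its full effect beyond three.

Third, for Gaussian cash flows, we find the least work per iteration needed for a given bias, up to a factor $1+\oo(1)$ (Theorem~\ref{thm:chernoff}).
It is attained by the test that Chernoff \cite{Che61,Che72} devised for the sign of a normal mean.
This test is a threshold strategy, so convexity is not even paid for by a constant factor.

The virtual loss also gives a short analysis of u-adMLSA, with complexity $\OO(\eps^{-2}|\ln\eps|^2)$ for every $p>2$ (Theorem~\ref{thm:ml:cost}).
Together with the lower bound, this shows that better refinement cannot replace the multilevel layer.
\\

Existing lower bounds for nested simulation concern unrestricted or non-adaptive algorithms; see Lee and Valiant \cite{LV21} for mixtures of coins and Nguyen \cite{Ngu27} for convex functionals.
The closest work is that of Wang et al.~\cite{Wan22}, who obtain the exponent $\frac52$ for the median under Gaussian noise, over laws that are constrained only within $\OO(\sqrt\eps)$ of the median.
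We borrow their idea of perturbing the density on that scale.
Under our global Lipschitz condition, however, unrestricted algorithms are faster than $\eps^{-\frac52}$, so our bound has to come from the form of the feedback.
As for upper bounds, the bias estimate for refined samples in \cite{HST22} rests on a hypothesis on the truncated odd moments of the inner error (Assumption~3.5 there).
We derive the corresponding cancellation from moment bounds, and this is where $p=3$ appears.
Chernoff's problem is known to be relevant to ranking and selection (see Chick et al.~\cite{CLH26}), but we know of no earlier link with the bias of nested quantiles.

Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:refine} introduces the virtual loss.
Section~\ref{sec:nsa} analyzes u-adNSA, Section~\ref{sec:opt} contains the optimality results, and Section~\ref{sec:ml} treats u-adMLSA.
The proofs are gathered in the appendices.

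\section{Stochastic Approximation Approach}
\label{sec:setting}

\subsection{Nested Stochastic Approximation Algorithm}

Let $Y$ (the scenario) and $Z$ be independent, and let the loss be $X^0=\E[\varphi(Y,Z)|Y]$.
We want its quantile $\xi^0_\star$ at a level $\alpha\in(0,1)$.
Given i.i.d.~copies $(Z^i)_{i\geq1}$ of $Z$, independent of $Y$, we call $\varphi(Y,Z^i)$ the cash flows and set
\begin{equation*}
\bar X_m:=\frac1m\sum_{i=1}^m\varphi(Y,Z^i),
\qquad
H(\xi,x):=1-\frac1{1-\alpha}\ind{x\geq\xi}.
\end{equation*}
The Robbins-Monro scheme for the $\alpha$-quantile of a random variable $X$ is
\begin{equation}\label{eq:RM}
\xi_{n+1}=\xi_n-\gamma_{n+1}H(\xi_n,X_{n+1}),\quad n\geq0,
\end{equation}
where the $X_n$ are i.i.d.~copies of $X$.
NSA is the case $X=\bar X_m$.
The \emph{cost} of an algorithm is the expected number of cash flows that it simulates, and its \emph{error} is the $L^2(\P)$-distance between its output and $\xi^0_\star$.

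\subsection{Assumptions}

Fix $p>2$, $\Lambda\geq1$ and $a>0$.
A random variable $X$ with cdf $F_X$ is \emph{regular} if it has a pdf $f_X$ that is bounded by $\Lambda$ and $\Lambda$-Lipschitz, and if its $\alpha$-quantile $\xi_\star$ lies in $[-\Lambda,\Lambda]$ and satisfies
\begin{equation}\label{eq:drift}
|F_X(\xi_\star+x)-\alpha|\geq(1-\alpha)a\tanh|x|,\quad x\in\R.
\end{equation}
Any Lipschitz pdf that is positive at $\xi_\star$ fulfills these conditions for some $\Lambda$ and $a$.

\begin{assumption}\label{asp:basic}
$X^0$ is regular, and $\E[|\varphi(Y,Z)-X^0|^p|Y]\leq\Lambda$ almost surely.
\end{assumption}

\begin{assumption}\label{asp:smooth}
Up to a change of variables, $Y=(X^0,U)$ and $\varphi(Y,Z)=X^0+e(X^0,U,Z)$, where:
\begin{enumerate}[(i)]
\item $(X^0,U)$ has law $\rho(x,u)\dd x\,\mu(\dd u)$ for a probability measure $\mu$, and each $\rho(\cdot,u)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz;
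\item $e$ is continuously differentiable in $x$ and, for all $(x,u)$,
\begin{equation*}
\E[e(x,u,Z)]=0,\qquad\E[|e(x,u,Z)|^p+|\partial_xe(x,u,Z)|^p]\leq\Lambda.
\end{equation*}
\end{enumerate}
\end{assumption}

We denote by $\mathcal M_p$ the class of models that satisfy both assumptions.

\begin{remark}
Assumption~\ref{asp:smooth} replaces the joint density condition of \cite{GJ10} and the weak error expansion postulated in \cite[Assumption~2.3]{CFLS}.
It covers $e=\sigma(x,u)Z$ with $\sigma$ and $\partial_x\sigma$ bounded and continuous, and $Z\in L^p(\P)$ centered.
The noise may be skewed, discrete or degenerate.
Our moment bound is conditional, whereas that of \cite{CFLS} is not.
Proposition~\ref{prp:uncond} deals with their hypotheses.
\end{remark}

In all our schemes, the initial points are deterministic and lie in $[-\Lambda,\Lambda]$, and
\begin{equation*}
\gamma_n=\gamma_1n^{-1},\quad\text{with}\quad a\gamma_1>1.
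\end{equation*}
The constants $c,C>0$ may change from line to line.
They depend only on $\alpha,p,\Lambda,a,\gamma_1$ and on the parameters $K,M,r,C_\mathrm{ad}$ below.
We write $x\asymp y$ if $cy\leq x\leq Cy$.

\section{Adaptive Refinement Strategy}
\label{sec:refine}

\subsection{The Virtual Loss}

A \emph{threshold strategy} consists of sample sizes $m_0<\dots<m_\ell$ and thresholds $\psi_0,\dots,\psi_\ell\geq0$, with $\psi_\ell=0$.
Given an iterate $\xi$, it returns
\begin{equation}\label{eq:strategy}
\widetilde X(\xi):=\bar X_{m_{\eta(\xi)}},
\quad\text{where}\quad
\eta(\xi):=\min\{k:|\bar X_{m_k}-\xi|\geq\psi_k\}.
\end{equation}
The threshold $\psi_k$ may depend on the first $m_k$ cash flows, for instance through their empirical variance, but not on $\xi$.
Let $\Pi_k$ be the projection onto $[\bar X_{m_k}-\psi_k,\bar X_{m_k}+\psi_k]$.
The \emph{virtual loss} of the strategy is
\begin{equation}\label{eq:virtual}
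\widehat X:=\Pi_0\circ\Pi_1\circ\dots\circ\Pi_{\ell-1}(\bar X_{m_\ell}).
\end{equation}
It is obtained by clipping the finest average to each coarser interval in turn, and does not involve $\xi$.
The results of this section are proved in Appendix~\ref{apx:conv}.

\begin{theorem}\label{thm:virtual}
For every threshold strategy, every outcome and every $\xi\in\R$,
\begin{equation}\label{eq:sandwich}
\ind{\widehat X>\xi}\leq\ind{\widetilde X(\xi)\geq\xi}\leq\ind{\widehat X\geq\xi}.
\end{equation}
Consequently, $\xi\mapsto H(\xi,\widetilde X(\xi))$ is non-decreasing, and its expectation is a subgradient of the convex function
\begin{equation*}
\widehat V(\xi):=\xi+\frac1{1-\alpha}\E[(\widehat X-\xi)^+].
\end{equation*}
If the thresholds are deterministic and the $\bar X_{m_k}$ have no atoms, then $\widehat X$ has no atoms, and the recursion $\xi_{n+1}=\xi_n-\gamma_{n+1}H(\xi_n,\widetilde X_{n+1}(\xi_n))$ almost surely coincides with the Robbins-Monro scheme \eqref{eq:RM} driven by the i.i.d.~variables $\widehat X_n$.
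\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item
At any given iteration, the strategies of adNSA, $\sigma$-adNSA and u-adNSA in \cite{CFLS} are of the form \eqref{eq:strategy}.
The loss of monotonicity envisaged in \cite[Section~3, Step~4]{CFLS} therefore cannot occur.
\item
The algorithm never computes $\widehat X$, which would take $m_\ell$ cash flows.
Refinement stops as soon as the comparison of $\widehat X$ with $\xi$ is settled.
\item
The composition \eqref{eq:virtual} is the play operator of hysteresis theory \cite{KP89}, run from fine to coarse.
Turning a monotone family of tests into a statistic is an idea of Hodges and Lehmann \cite{HL63}.
\end{enumerate}
\end{remark}

\subsection{Unsaturated Refinement}

Let $K\geq1$ and $M\geq2$ be integers, $h_s:=(KM^s)^{-1}$, $C_\mathrm{ad}>0$ and $1\leq r<2$.
At level $\ell\geq0$, we take
\begin{equation}\label{eq:psi}
m_k=h_{\ell+k}^{-1}\quad(0\leq k\leq\ell),
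\qquad
\psi_k=C_\mathrm{ad}h_{\ell(r-1)+k}^\frac1r\quad(0\leq k<\ell).
\end{equation}
This is the unsaturated strategy of \cite[Section~6.4]{CFLS}, with budgeting parameter $\theta=1$, and it originates in \cite{HST22}.
We also allow $r=1$, which corresponds to the error margin of \cite{BDM11}.
We write $\eta^\ell$, $\widetilde X^\ell$ and $\widehat X^\ell$ for the associated objects.

\begin{lemma}\label{lmm:basic}
Under Assumption~\ref{asp:basic}, for all $\ell\geq0$ and $\xi\in\R$:
\begin{enumerate}[(i)]
\item\label{lmm:basic:cost}
$\E[m_{\eta^\ell(\xi)}]\leq Ch_\ell^{-1}$ if $r>1$, and $\E[m_{\eta^\ell(\xi)}]\leq C(1+\ell)h_\ell^{-1}$ if $r=1$;
\item\label{lmm:basic:strong}
if $1<r\leq p-1$, then $\E[|\ind{\widehat X^\ell\geq\xi}-\ind{X^0\geq\xi}|]\leq Ch_\ell$.
\end{enumerate}
\end{lemma}

\begin{remark}
These are variants of \cite[Proposition~3.1 and Lemma~3.4]{HST22}.
The restriction $r<2$ matters.
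Indeed, $|\widehat X^\ell-X^0|\geq|\bar X_{m_0}-X^0|-\psi_0$, and $\psi_0=\OO(m_0^{-\frac12})$ if $r\geq2$.
With Gaussian noise, the mean square error of the virtual loss is then at least $ch_\ell$, as for the unrefined sample.
\end{remark}

\section{Unsaturated Nested Stochastic Approximation Algorithm}
\label{sec:nsa}

At level $\ell\geq1$, u-adNSA draws a fresh scenario at each iteration and sets
\begin{equation}\label{eq:uadnsa}
\xi^\ell_{n+1}=\xi^\ell_n-\gamma_{n+1}H\big(\xi^\ell_n,\widetilde X^\ell_{n+1}(\xi^\ell_n)\big),\quad n\geq0.
\end{equation}
We consider two frameworks:
\begin{gather}
p>3\quad\text{and}\quad1<r<\frac{2(p-1)}{p+1},\label{eq:light}\\
2<p\leq3\quad\text{and}\quad r=1.\label{eq:heavy}
\end{gather}

\subsection{Convergence Analysis}

The next result, proved in Appendix~\ref{apx:conv}, is the main estimate.
Within \eqref{eq:light}, it says that $\OO(h_\ell^{-1})$ cash flows on average give the bias of $h_\ell^{-2}$ of them.

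\begin{proposition}\label{prp:weak}
Suppose that Assumptions~\ref{asp:basic} and~\ref{asp:smooth} hold.
Let $\delta_\ell:=h_\ell^2$ within \eqref{eq:light} and $\delta_\ell:=\ell h_\ell^{p-1}$ within \eqref{eq:heavy}.
Then, for all $\ell\geq1$,
\begin{equation}\label{eq:weak}
\sup_{\xi\in\R}\big|\P\big(\widetilde X^\ell(\xi)\geq\xi\big)-\P(X^0\geq\xi)\big|\leq C\delta_\ell.
\end{equation}
Moreover, for all $\ell\geq C$ and $n\geq1$,
\begin{equation}\label{eq:L2}
\E[(\xi^\ell_n-\xi^0_\star)^2]\leq C(n^{-1}+\delta_\ell^2).
\end{equation}
\end{proposition}

\begin{remark}
Unlike $\bar X_m$, the virtual loss need not be conditionally centered at $X^0$: clipping a skewed error shifts its mean.
This shift enters the bias at first order.
The proof bounds it by comparing the noise with its mirror image.
\end{remark}

\subsection{Complexity Analysis}

The next two results are proved in Appendix~\ref{apx:cost}.

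\begin{theorem}\label{thm:upper}
Let $\eps>0$ be small enough, $n=\lceil C\eps^{-2}\rceil$, and let $\ell$ be the least level such that $C\delta_\ell\leq\eps$, with $C$ large enough.
On every model of $\mathcal M_p$, u-adNSA has error at most $\eps$, and
\begin{equation*}
\Cost_\text{\rm u-adNSA}\leq C
\begin{cases}
\eps^{-\frac52}&\text{if \eqref{eq:light} holds,}\\
\eps^{-2-\frac1{p-1}}|\ln\eps|^\frac{p}{p-1}&\text{if \eqref{eq:heavy} holds.}
\end{cases}
\end{equation*}
\end{theorem}

The hypotheses of the next proposition are implied, for suitable $\Lambda$ and $a$, by those of the $L^p(\P)$ framework of \cite{CFLS} (see Assumption~2.3 and Lemma~2.5 there).

\begin{proposition}\label{prp:uncond}
In place of Assumptions~\ref{asp:basic} and~\ref{asp:smooth}, suppose that $\E[|\varphi(Y,Z)-X^0|^p]\leq\Lambda$ and that each $\bar X_m$ is regular, with its $\alpha$-quantile within $\Lambda/m$ of $\xi^0_\star$.
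Take $1<r<2$, $C_\mathrm{ad}=\eps^{-\frac1p}$, $h_{2\ell}\asymp\eps$ and $n=\lceil\eps^{-2}\rceil$.
Then u-adNSA has error $\OO(\eps)$ and cost $\OO(\eps^{-\frac52-\frac1p})$ as $\eps\downarrow0$.
\end{proposition}

\begin{remark}
It is observed in \cite[Remark~4.13]{CFLS} that adNSA shows no gain over NSA for $p\leq4$.
Both results above give a gain for every $p>2$.
\end{remark}

\section{Optimal Refinement}
\label{sec:opt}

We now allow arbitrary strategies.
A \emph{stopping rule} is an almost surely finite, possibly randomized, stopping time $T\geq1$ for the sequence of cash flows of a scenario.
As in \cite{CFLS}, the rule sees the scenario only through these cash flows.
The proofs for this section are in Appendix~\ref{apx:opt}.

\subsection{Lower Bounds}

\begin{definition}\label{def:single}
A \emph{single-level algorithm} proceeds in rounds.
In each round, it selects a point $\xi\in\R$ and a stopping rule $T$.
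The rule is run on a fresh scenario, at a cost of $T$ cash flows, and the algorithm receives the gradient $H(\xi,\bar X_T)$.
The selections, the number of rounds and the output are arbitrary measurable functions of the gradients received so far and of an independent random seed.
\end{definition}

This covers NSA and the three adaptive nested schemes of \cite{CFLS}.
It also covers arbitrary step sizes, thresholds that vary along the iterations, Polyak-Ruppert averaging, bisection, and Richardson-Romberg extrapolation of independent runs.
Let $\Cost^\star_p(\eps)$ be the infimum of the worst cost over $\mathcal M_p$, among the single-level algorithms whose error is at most $\eps$ throughout $\mathcal M_p$.

\begin{theorem}\label{thm:lower}
Let $p>2$.
Let $\Lambda$ be large enough and $a$ small enough, depending on $\alpha$ and $p$ only.
For all small enough $\eps>0$,
\begin{equation*}
\Cost^\star_p(\eps)\geq c\max\big\{\eps^{-\frac52},\;\eps^{-2-\frac1{p-1}}|\ln\eps|^{-1}\big\}.
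\end{equation*}
Hence, by Theorem~\ref{thm:upper}, $\Cost^\star_p(\eps)\asymp\eps^{-\frac52}$ if $p>3$ and, for every $p>2$,
\begin{equation*}
\lim_{\eps\downarrow0}\frac{\ln\Cost^\star_p(\eps)}{|\ln\eps|}=2+\frac1{(p-1)\wedge2}.
\end{equation*}
\end{theorem}

\begin{remark}
The first bound comes from Gaussian noise, which hides a bump of width $\sqrt\eps$ in the density of the loss.
The second comes from rare cash flows of size $J=\eps^{-\frac1{p-1}}$ that shift the VaR by an amount of order $\eps$.
A round must simulate about $J$ cash flows on average before the law of its gradient reflects that shift.
\end{remark}

\subsection{The Best Strategy for Gaussian Cash Flows}

Suppose that $\varphi(Y,Z)=X^0+\sigma Z$, with $\sigma>0$ and $Z\sim\mathcal N(0,1)$.
Fix $\xi\in\R$ and $0<f_\star<\sqrt\Lambda$.
Let $\mathcal D$ be the set of $\Lambda$-Lipschitz pdf that take the value $f_\star$ at $\xi$.
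For a stopping rule $T$, set
\begin{equation*}
\Bias(T):=\sup_{f_{X^0}\in\mathcal D}|\P(\bar X_T\geq\xi)-\P(X^0\geq\xi)|,
\qquad
\Work(T):=\sup_{f_{X^0}\in\mathcal D}\E[T].
\end{equation*}
Up to the factor $1-\alpha$, the former is the worst bias of the gradient at $\xi$.
The latter is the worst cost of an iteration.

In Chernoff's problem \cite{Che61,Che72}, a unit-variance Brownian motion with unknown drift $x$ is observed until a stopping time $\tau$, at which the sign of $x$ is guessed.
Time has unit cost and a wrong guess costs $|x|$.
Let
\begin{equation}\label{eq:K}
\mathfrak K:=\inf\int_\R\big(\E_x[\tau]+|x|\,\P_x(\text{wrong guess})\big)\dd x
\end{equation}
be its value for the flat prior, the infimum being over all such tests.
Its discrete version, with a penalty $\lambda|x|$, is solved by backward induction.
Set $w_m(y)=\frac\lambda2|y|$ for $m=\lceil\frac\lambda2\rceil$ and, for smaller $m\geq1$,
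\begin{equation}\label{eq:bellman}
w_m(y)=\max\bigg\{\frac\lambda2|y|,\;\E\Big[w_{m+1}\Big(y+\frac Z{\sqrt{m(m+1)}}\Big)\Big]-1\bigg\}.
\end{equation}
Let $T_\lambda$ be the first $m$ such that $w_m(y)=\frac\lambda2|y|$ at $y=(\bar X_m-\xi)/\sigma$.

\begin{theorem}\label{thm:chernoff}
One has $0<\mathfrak K<\infty$ and, as $\delta\downarrow0$,
\begin{equation*}
\inf\{\Work(T):\Bias(T)\leq\delta\}
\sim2\Big(\frac{\mathfrak K}3\Big)^\frac32\sigma^2f_\star\sqrt{\frac\Lambda\delta},
\end{equation*}
the infimum being over all stopping rules.
It is asymptotically attained by $T_\lambda$, for some $\lambda\sim(\frac{\mathfrak K\sigma^2\Lambda}{3\delta})^\frac32$.
The rule $T_\lambda$ is a threshold strategy with deterministic thresholds.
\end{theorem}

\begin{remark}
The virtual loss explains the linear penalty.
For deterministic thresholds, $\widehat X-X^0$ is here symmetric and independent of $X^0$, so that
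\begin{equation*}
\int_\R|x|\,\P\big(\text{wrong side of $\xi$}\,\big|\,X^0=\xi+x\big)\dd x=\frac12\E[(\widehat X-X^0)^2].
\end{equation*}
Chernoff's test thus trades the work against the variance of the virtual loss.
\end{remark}

\section{Unsaturated Multilevel Stochastic Approximation Algorithm}
\label{sec:ml}

The u-adMLSA estimator is
\begin{equation}\label{eq:ml}
\xi^\text{\rm ML}_\mathbf{N}=\xi^0_{N_0}+\sum_{\ell=1}^L(\xi^\ell_{N_\ell}-\xi^{\ell-1}_{N_\ell}).
\end{equation}
The $L+1$ terms are simulated independently, and $\xi^0_{N_0}$ is given by \eqref{eq:uadnsa} with $\ell=0$, that is, by NSA.
The two recursions of a pair share their scenarios and cash flows, and each refines around its own iterate, as in \cite[Section~5]{CFLS}.
A scenario thus supplies two gradients, so Theorem~\ref{thm:lower} does not apply.

\begin{assumption}\label{asp:ml}
The virtual losses $\widehat X^\ell$, $\ell\geq0$, are regular.
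\end{assumption}

\begin{remark}
This transfers to the $\widehat X^\ell$ the density conditions that \cite{CFLS} imposes on the $\bar X_m$.
Suppose that $1<r\leq p-1$ and that Assumption~\ref{asp:smooth} holds with $\rho>0$ and with $e$ independent of $x$.
Then $\widehat X^\ell-X^0$ is independent of $X^0$ given $U$, and tends to $0$ in mean, uniformly in $U$, by Lemma~\ref{lmm:tail}.
The pdf of $\widehat X^\ell$ is a mixture of translates of the $\rho(\cdot,u)$.
It is therefore positive, bounded by $\Lambda$ and $\Lambda$-Lipschitz, and converges uniformly to $f_{X^0}$.
Assumption~\ref{asp:ml} follows, after adjusting $\Lambda$ and $a$.
The models that prove Theorem~\ref{thm:lower} are of this type.
\end{remark}

\subsection{Convergence Analysis}

\begin{proposition}\label{prp:ml}
Under Assumptions~\ref{asp:basic} and~\ref{asp:ml}, if $1<r<2$ and $r\leq p-1$, then
\begin{equation*}
\E[(\xi^\text{\rm ML}_\mathbf{N}-\xi^0_\star)^2]
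\leq C\bigg(h_L^2+\sum_{\ell=0}^L\frac{h_\ell}{N_\ell}+\Big(\sum_{\ell=0}^L\frac1{N_\ell}\Big)^2\bigg).
\end{equation*}
\end{proposition}

The proof is in Appendix~\ref{apx:conv}.
The terms $N_\ell^{-\frac32}$ of \cite[Theorem~5.4]{CFLS} are absent, which lets us dispense with any weak error expansion.

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:ml:cost}
Within the framework of Proposition~\ref{prp:ml}, let $L$ be the least level such that $h_L\leq\eps$, and let $N_\ell=\lceil(L+1)\eps^{-2}h_\ell\rceil$.
Then u-adMLSA has error $\OO(\eps)$ and cost $\OO(\eps^{-2}|\ln\eps|^2)$ as $\eps\downarrow0$.
\end{theorem}

The proof is in Appendix~\ref{apx:cost}.
Table~\ref{tbl} collects the complexities.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llccc}
\toprule
Scheme&Inner noise&Saturated \cite{CFLS}&Unsaturated&Lower bound\\
\midrule
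nested&sub-Gaussian&$\eps^{-\frac52}|\ln\eps|^\frac12$&$\eps^{-\frac52}$&$\eps^{-\frac52}$\\
nested&$p>3$&$\eps^{-\frac52-\frac2p}$&$\eps^{-\frac52}$&$\eps^{-\frac52}$\\
nested&$2<p\leq3$&$\eps^{-\frac52-\frac2p}$&$\eps^{-2-\frac1{p-1}}|\ln\eps|^\frac p{p-1}$&$\eps^{-2-\frac1{p-1}}|\ln\eps|^{-1}$\\
multilevel&sub-Gaussian&$\eps^{-2}|\ln\eps|^\frac52$ at best&$\eps^{-2}|\ln\eps|^2$&\\
multilevel&$p>2$&$\eps^{-2-\frac{3p+2}{2p(p+1)}-\oo(1)}$&$\eps^{-2}|\ln\eps|^2$&\\
\bottomrule
\end{tabular}
\caption{Orders of complexity. The third column holds under the hypotheses of \cite{CFLS}, and the last two under ours. Proposition~\ref{prp:uncond} gives a comparison under common hypotheses.}
\label{tbl}
\end{table}

\section{Conclusion}

Threshold refinement is a cheap way of comparing the iterate with a fixed virtual loss.
It preserves convexity and needs no saturation.
On its own, refinement lowers the exponent of nested stochastic approximation from $3$ to $2+\frac1{(p-1)\wedge2}$, and no stopping rule lowers it further.
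A second gradient per scenario brings it down to $2$.

Some points remain open.
For $2<p\leq3$, our bounds differ by a power of $|\ln\eps|$.
Theorem~\ref{thm:chernoff} concerns the bias and work of one iteration with Gaussian noise; it gives neither the constant in $\Cost^\star_p(\eps)$ nor the best rule for skewed noise.
Finally, our results are asymptotic, and we have not measured the gain from Chernoff's thresholds at practical accuracies.

\appendix

\section{Auxiliary Results}

We use the following classical inequalities.

\begin{lemma}\label{lmm:classical}
Let $S$ be a sum of $m$ i.i.d.~centered variables with variance $\sigma^2>0$ and absolute moments $\beta_s$.
Let $\Delta(x):=|\P(S\leq x\sigma\sqrt m)-\Phi(x)|$, where $\Phi$ is the standard normal cdf.
With constants that depend only on $p$ or $q$:
\begin{enumerate}[(i)]
\item (Fuk-Nagaev \cite[Corollary~1.8]{Nag79}) for $p\geq2$ and $t>0$,
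\begin{equation*}
\P(|S|\geq t)\leq Cm\beta_pt^{-p}+2\exp\Big(-\frac{ct^2}{m\sigma^2}\Big);
\end{equation*}
\item (Bikelis \cite{Bik66}) for $2<q\leq3$, $\Delta(x)\leq C\beta_q\sigma^{-q}m^{1-\frac q2}(1+|x|)^{-q}$;
\item (Osipov, see \cite[Chapter~V, \S4]{Pet75}) for $p\geq3$,
\begin{equation*}
\Delta(x)\leq C(\beta_3\sigma^{-3}m^{-\frac12}+\beta_p\sigma^{-p}m^{1-\frac p2})(1+|x|)^{-p}.
\end{equation*}
\end{enumerate}
\end{lemma}

The next lemma is a form of Chung's lemma.

\begin{lemma}\label{lmm:chung}
Suppose that $u_n\geq0$ and $u_n\leq(1-\frac\nu n+\frac C{n^2})u_{n-1}+\sum_ic_in^{-1-s_i}$ for $n\geq1$, with finitely many $c_i\geq0$ and $0\leq s_i<\nu$.
Then $u_n\leq C'(u_0n^{-\nu}+\sum_ic_in^{-s_i})$, where $C'$ depends only on $C$, $\nu$ and the $s_i$.
\end{lemma}

\begin{proof}
Bound the first factor by $\exp(-\frac\nu n+\frac C{n^2})$.
The product of these bounds from $k+1$ to $n$ is at most $C'(\frac{k\vee1}n)^\nu$.
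Iterate, and use $\sum_{k\leq n}k^{\nu-1-s_i}\leq C'n^{\nu-s_i}$.
\end{proof}

Lyapunov functions of exponential growth were applied to quantile recursions in \cite{CG21,CFL25}.
We use a simple one.

\begin{lemma}\label{lmm:sa}
Let $X$ be regular, with $\alpha$-quantile $\xi_\star$.
Let $\xi_{n+1}=\xi_n-\gamma_{n+1}G_{n+1}$, where $(G_n)$ is adapted to a filtration $(\mathcal F_n)$, $|G_n|\leq\frac1{1-\alpha}$, and
\begin{equation*}
\bigg|\E[G_{n+1}|\mathcal F_n]-\frac{F_X(\xi_n)-\alpha}{1-\alpha}\bigg|\leq\delta\leq\frac a{12}.
\end{equation*}
Then $\E[(\xi_n-\xi_\star)^4]\leq C(n^{-2}+\delta^4)$ for all $n\geq1$.
\end{lemma}

\begin{proof}
Write $y_n=\sinh(\xi_n-\xi_\star)$ and $\gamma=\gamma_{n+1}$.
We have $(\sinh^4)'=4\sinh^3\cosh$ and $(\sinh^4)''=12\sinh^2+16\sinh^4$.
Between $\xi_n$ and $\xi_{n+1}$, $|\sinh(\cdot-\xi_\star)|\leq C(|y_n|+\gamma)$.
By Taylor's formula, \eqref{eq:drift} and $\cosh\leq1+|\sinh|$,
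\begin{equation*}
\E[y_{n+1}^4|\mathcal F_n]\leq(1-4a\gamma)y_n^4+4\gamma\delta(|y_n|^3+y_n^4)+C\gamma^2(y_n^4+y_n^2+\gamma^2).
\end{equation*}
By Young's inequality, $4\delta(|y|^3+y^4)+C\gamma y^2\leq ay^4+C(\delta^4+\gamma^2)$.
Hence
\begin{equation*}
\E[y_{n+1}^4]\leq(1-3a\gamma+C\gamma^2)\E[y_n^4]+C\gamma(\delta^4+\gamma^2).
\end{equation*}
Since $3a\gamma_1>2$ and $|\xi_n-\xi_\star|\leq|y_n|$, Lemma~\ref{lmm:chung} concludes.
\end{proof}

We turn to the clipping map.
For $x=(x_0,\dots,x_\ell)\in\R^{\ell+1}$, set
\begin{equation}\label{eq:y}
y_\ell(x):=x_\ell,\qquad y_k(x):=\med\{x_k-\psi_k,\;y_{k+1}(x),\;x_k+\psi_k\},\quad0\leq k<\ell,
\end{equation}
where $\med$ is the median.
Thus $\widehat X=y_0(\bar X_{m_0},\dots,\bar X_{m_\ell})$.
Let $\kappa$ be the least $k<\ell$ such that $y_k\neq y_{k+1}$, with $\kappa=\ell$ if there is none.
We need three properties.
\begin{enumerate}[(P1)]
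\item Each $y_k$ is odd, commutes with the addition of a constant to all coordinates, and is a $1$-Lipschitz function of $(x_k,\dots,x_\ell)$ for the supremum norm.
\item $y_0=x_\kappa\pm\psi_\kappa$.
\item If $y_k\neq y_{k+1}$, then $|x_k-x_{k+1}|>\psi_k-\psi_{k+1}$.
\end{enumerate}
(P1) follows by induction from the same properties of the median.
(P2) holds because $y_0=y_\kappa$, and a projection that moves a point sends it to an endpoint.
(P3) follows from $|y_{k+1}-x_k|>\psi_k$ and $|y_{k+1}-x_{k+1}|\leq\psi_{k+1}$.

For the strategy \eqref{eq:psi} and $k<\ell$, put $b_k:=m_k\psi_k$.
Then $\psi_k-\psi_{k+1}\geq c\psi_k$, and
\begin{equation}\label{eq:orders}
\psi_k\asymp h_\ell M^\frac{\ell-k}r\leq C,
\qquad
b_k\asymp M^{\frac\ell r+k(1-\frac1r)},
\qquad
m_k\psi_k^2\asymp M^{(\ell-k)(\frac2r-1)}\geq1.
\end{equation}
In the next two lemmas, $(e_i,e'_i)_{i\geq1}$ are i.i.d.~pairs of centered variables with $p$-th absolute moments at most $\Lambda$.
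We write $\bar e_k$ and $\bar e'_k$ for the averages of the first $m_k$ terms.
The $y_k$ and $\kappa$ are evaluated at $(\bar e_0,\dots,\bar e_\ell)$, and
\begin{equation*}
\zeta:=y_0,\qquad\Gamma:=|\zeta|\vee|\bar e'_\kappa|.
\end{equation*}

\begin{lemma}\label{lmm:tail}
There is a function $\vartheta_\ell$, independent of the law of $(e_1,e'_1)$, such that $\P(\Gamma\geq t)\leq\vartheta_\ell(t)$ for all $t>0$, and
\begin{equation*}
\int_0^\infty t^{i-1}\vartheta_\ell(t)\dd t\leq C\Big(h_\ell^i+\sum_{k<\ell}b_k^{1-p}\Big),\quad i\in\{1,2\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $W_k:=|\bar e_k|\vee|\bar e_{(k+1)\wedge\ell}|\vee|\bar e'_k|$.
On $\{\kappa=k\}$, we have $W_k\geq c\psi_k$, by (P3) if $k<\ell$ and trivially if $k=\ell$.
Then $\Gamma\leq CW_k$ by (P2).
Hence $\{\Gamma\geq t,\kappa=k\}\subset\{W_k\geq c(t\vee\psi_k)\}$.
By Lemma~\ref{lmm:classical}(i), we may take
\begin{equation*}
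\vartheta_\ell(t):=\sum_{k=0}^\ell\phi_k(t\vee\psi_k),
\quad\text{where}\quad
\phi_k(t):=1\wedge C(m_k^{1-p}t^{-p}+\e^{-cm_kt^2}).
\end{equation*}
Since $\phi_\ell(t)\leq1\wedge C(m_\ell t^2)^{-\frac p2}$ and $p>2$, the term $k=\ell$ contributes at most $Cm_\ell^{-\frac i2}\leq Ch_\ell^i$ to the integral.
Since $m_k\psi_k^2\geq c$, a term $k<\ell$ contributes at most
\begin{equation*}
C\psi_k^{i-1}b_k^{1-p}+C\psi_k^i\e^{-cm_k\psi_k^2}.
\end{equation*}
By \eqref{eq:orders}, $\psi_k\leq C$, and the second parts sum to at most $Ch_\ell^i\sum_{j\geq1}M^\frac{ij}r\exp(-cM^{j(\frac2r-1)})$.
This series converges because $r<2$.
\end{proof}

\begin{lemma}\label{lmm:mean}
With $q:=p\wedge3$, one has $|\E[\zeta]|\leq C\sum_{k<\ell}m_k^\frac{p-q}2b_k^{1-p}$.
\end{lemma}

\begin{proof}
We may assume that $\sigma^2:=\E[e_1^2]>0$.
Note that $\sigma\leq C$, and that we will use no lower bound on $\sigma$.
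Since $\E[y_\ell]=0$, it suffices to bound $|\E[y_k-y_{k+1}]|$ by the $k$-th term of the sum.
Fix $k<\ell$.
\medskip

\noindent\emph{Step~1. Asymmetry of a block.}
Let $D_k$ be the sum of the first $m_k$ variables $e_i$.
For $k<j\leq\ell$, let $D_j$ be the sum of those with $m_{j-1}<i\leq m_j$.
These blocks are independent, and $D_j$ has between $m_j/2$ and $m_j$ terms.
Let $A_j(t):=|\P(D_j>t)-\P(-D_j>t)|$.
By Lemma~\ref{lmm:classical}(ii)-(iii), $D_j$ and $-D_j$ are close to the same normal law, whence
\begin{equation}\label{eq:A:point}
A_j(t)\leq Cm_j(\sigma\sqrt{m_j}+|t|)^{-q},
\qquad
A_j(t)\leq Cm_j^{1+\frac{p-q}2}|t|^{-p}.
\end{equation}
Also, $\int_\R A_j\leq2\E[|D_j|]\leq C\sqrt{m_j}$.
Integrating the first bound in \eqref{eq:A:point} and summing geometric series, we get
\begin{equation}\label{eq:A:int}
\sum_{j\geq k}\frac1{m_j}\int_\R A_j\leq C\min\{(\sigma\sqrt{m_k})^{1-q},\;m_k^{-\frac12}\}.
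\end{equation}

\noindent\emph{Step~2. Reflecting the blocks one at a time.}
Write $y_k-y_{k+1}=\Psi(D_k,\dots,D_\ell)$.
By (P1), $\Psi$ is odd and $\frac2{m_j}$-Lipschitz in $D_j$.
Let $b:=m_k(\psi_k-\psi_{k+1})\asymp b_k$.
Since $|\bar e_k-\bar e_{k+1}|\leq(|D_k|\vee|D_{k+1}|)/m_k$, (P3) shows that
\begin{equation}\label{eq:vanish}
\Psi=0\quad\text{whenever}\quad|D_k|\vee|D_{k+1}|\leq b.
\end{equation}
By oddness, $2\E[\Psi(D)]=\E[\Psi(D)]-\E[\Psi(-D)]$.
We pass from $D$ to $-D$ by changing one sign at a time.
Given the other blocks, $\Psi$ is a Lipschitz function $g$ of the $j$-th one, and
\begin{equation*}
|\E[g(D_j)]-\E[g(-D_j)]|\leq\int_\R|g'(t)|A_j(t)\dd t.
\end{equation*}
We now use \eqref{eq:vanish}, which is insensitive to the signs of the blocks.
If $j\geq k+2$, then $g'=0$ unless $|D_k|\vee|D_{k+1}|>b$.
If $j\in\{k,k+1\}$, then $g'(t)=0$ unless $|t|\geq b$ or the other of these two blocks exceeds $b$ in absolute value.
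Therefore
\begin{equation*}
|\E[\Psi]|\leq\sum_{j=k}^{k+1}\frac1{m_j}\int_{|t|\geq b}A_j(t)\dd t
+\P(|D_k|\vee|D_{k+1}|>b)\sum_{j\geq k}\frac1{m_j}\int_\R A_j.
\end{equation*}

\noindent\emph{Step~3. Conclusion.}
The first sum is at most $Cm_k^\frac{p-q}2b^{1-p}$, by the second bound in \eqref{eq:A:point}.
By Lemma~\ref{lmm:classical}(i), the probability is at most $Cb^{-p}(m_k+(\sigma\sqrt{m_k})^p)$.
Multiply its two parts by the second and the first bound in \eqref{eq:A:int} respectively.
The result is at most
\begin{equation*}
Cb^{-p}\big(\sqrt{m_k}+(\sigma\sqrt{m_k})^{p+1-q}\big)\leq Cb^{-p}m_k^\frac{p+1-q}2\leq Cm_k^\frac{p-q}2b^{1-p},
\end{equation*}
since $\sqrt{m_k}\leq Cb$ by \eqref{eq:orders}.
\end{proof}

\section{Proofs of the Convergence Results}
\label{apx:conv}

\begin{proof}[Proof of Theorem~\ref{thm:virtual}]
Fix an outcome.
Let $x_k=\bar X_{m_k}$, $\eta=\eta(\xi)$, and let the $y_k$ be as in \eqref{eq:y}.
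Suppose that $x_\eta\geq\xi$.
Then $x_\eta-\psi_\eta\geq\xi$ by the definition of $\eta$, so $y_\eta\geq\xi$.
For $k<\eta$, the projection $\Pi_k$ is non-decreasing, and it fixes $\xi$ because $|x_k-\xi|<\psi_k$.
Hence $\widehat X=\Pi_0\circ\dots\circ\Pi_{\eta-1}(y_\eta)\geq\xi$.
Symmetrically, $x_\eta\leq\xi$ implies $\widehat X\leq\xi$.
This proves \eqref{eq:sandwich}.

For $\xi<\xi'$, we have $\ind{\widehat X\geq\xi'}\leq\ind{\widehat X>\xi}$, which gives the monotonicity.
The variable $\widehat X$ is integrable, since it lies in the convex hull of the $x_k$.
The expectations of the two bounds in \eqref{eq:sandwich} give the one-sided derivatives of $\widehat V$, whence the subgradient property.
Under the last hypotheses, $\widehat X$ has no atoms by (P2).
As $\widehat X_{n+1}$ is independent of $\xi_n$, they almost surely differ, and the two bounds in \eqref{eq:sandwich} agree.
\end{proof}

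\begin{proof}[Proof of Lemma~\ref{lmm:basic}]
(\ref{lmm:basic:cost})
Let $k<\ell$.
If $\eta^\ell(\xi)>k$, then $|\bar X_{m_k}-\xi|<\psi_k$.
Hence either $|X^0-\xi|<2\psi_k$, or $|\bar X_{m_k}-X^0|\geq\frac12|X^0-\xi|$.
By Chebyshev's inequality given $Y$, the bound on $f_{X^0}$ and \eqref{eq:orders},
\begin{equation*}
\P(\eta^\ell(\xi)>k)\leq C\psi_k+C\int_{2\psi_k}^\infty\frac{\dd t}{m_kt^2}\leq C\psi_k.
\end{equation*}
Thus $\E[m_{\eta^\ell(\xi)}]\leq m_0+C\sum_{k<\ell}b_k$, and \eqref{eq:orders} concludes.

(\ref{lmm:basic:strong})
Given $Y$, apply Lemma~\ref{lmm:tail} with $e_i=\varphi(Y,Z^i)-X^0$ and $e'_i=0$.
By (P1), $\widehat X^\ell=X^0+\zeta$, so the indicators differ only if $|\zeta|\geq|X^0-\xi|$.
This has probability at most $2\Lambda\int_0^\infty\vartheta_\ell$.
By \eqref{eq:orders}, $\sum_{k<\ell}b_k^{1-p}\leq Ch_\ell^\frac{p-1}r\leq Ch_\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:weak}]
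\emph{Step~1. A pathwise integration by parts.}
The proof of \eqref{eq:weak} uses only Assumption~\ref{asp:smooth}, which is translation invariant, so we take $\xi=0$.
Fix $u$ such that $\rho:=\rho(\cdot,u)$ is integrable.
Let $\zeta(x)$ and $\Gamma(x)$ be built from $e_i=e(x,u,Z^i)$ and $e'_i=\partial_xe(x,u,Z^i)$.
The $e'_i$ are centered: their mean is continuous in $x$ by uniform integrability, and has zero integral over every interval by Fubini's theorem.
Lemma~\ref{lmm:tail} thus applies for each $x$, and
\begin{equation}\label{eq:Q}
Q:=\int_\R\Gamma(x)\ind{\Gamma(x)\geq|x|}\dd x
\quad\text{satisfies}\quad
\E[Q]\leq2\int_0^\infty\Big(t\vartheta_\ell(t)+\int_t^\infty\vartheta_\ell\Big)\dd t=4\int_0^\infty t\vartheta_\ell(t)\dd t.
\end{equation}

The function $\zeta$ is locally Lipschitz by (P1).
Two such functions have the same derivative almost everywhere on the set where they agree.
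By (P2), it follows that $\zeta'=\bar e'_\kappa$, and hence $|\zeta'|\leq\Gamma$, almost everywhere.

When $X^0=x$, the virtual loss equals $g(x):=x+\zeta(x)$.
Let $I(x)$ be the corresponding value of $\ind{\widetilde X^\ell(0)\geq0}$.
By \eqref{eq:sandwich}, $\ind{g>0}\leq I\leq\ind{g\geq0}$.
As $g'=0$ almost everywhere on $\{g=0\}$, we have $(g^+)'=Ig'$ and $(g^-)'=(I-1)g'$ almost everywhere.
Integrating $(g^+\rho)'$ over $(-\infty,0)$ and $(g^-\rho)'$ over $(0,\infty)$ gives
\begin{align*}
\zeta(0)^+\rho(0)&=\int_{-\infty}^0\big(I\rho+I\zeta'\rho+g^+\rho'\big)\dd x,\\
-\zeta(0)^-\rho(0)&=\int_0^\infty\big((I-1)\rho+(I-1)\zeta'\rho+g^-\rho'\big)\dd x.
\end{align*}
To justify this, note that the integrands vanish unless $|\zeta(x)|\geq|x|$, and that $g^+\leq|\zeta|$ on the first half-line and $g^-\leq|\zeta|$ on the second.
Since $Q<\infty$ almost surely, $g^\pm\rho$ and its derivative are integrable on the relevant half-line, so $g^\pm\rho$ vanishes at infinity.
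Adding the two identities, we obtain
\begin{equation*}
\bigg|\int_\R\big(I(x)-\ind{x\geq0}\big)\rho(x)\dd x-\zeta(0)\rho(0)\bigg|\leq2\Lambda Q.
\end{equation*}

\noindent\emph{Step~2. The weak error.}
Take expectations and integrate with respect to $\mu(\dd u)$.
By \eqref{eq:Q} and Lemmas~\ref{lmm:tail} and~\ref{lmm:mean}, the left-hand side of \eqref{eq:weak} is at most
\begin{equation*}
Ch_\ell^2+C\sum_{k<\ell}m_k^\frac{p-q}2b_k^{1-p}.
\end{equation*}
Within \eqref{eq:heavy}, $q=p$ and $b_k\asymp h_\ell^{-1}$, so this is at most $C\ell h_\ell^{p-1}$.
Within \eqref{eq:light}, $q=3$ and, by \eqref{eq:orders},
\begin{equation*}
m_k^\frac{p-3}2b_k^{1-p}=m_k^{-1}(m_k\psi_k^2)^{-\frac{p-1}2}\asymp h_\ell^2M^{(\ell-k)(1-(p-1)(\frac1r-\frac12))}.
\end{equation*}
The condition $r<\frac{2(p-1)}{p+1}$ means that $(p-1)(\frac1r-\frac12)>1$, so the sum is at most $Ch_\ell^2$.
This proves \eqref{eq:weak}.
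Then \eqref{eq:L2} follows from Jensen's inequality and Lemma~\ref{lmm:sa}, with $X=X^0$ and $\delta=C\delta_\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:ml}]
The $\widehat X^\ell$ have no atoms.
By \eqref{eq:sandwich}, each recursion in \eqref{eq:ml} is therefore a Robbins-Monro scheme for some $\widehat X^\ell$.
Let $\widehat\xi^\ell_\star$ be the $\alpha$-quantile of $\widehat X^\ell$, and $\lambda_\ell:=f_{\widehat X^\ell}(\widehat\xi^\ell_\star)/(1-\alpha)$.
By regularity, $a\leq\lambda_\ell\leq C$ and
\begin{equation}\label{eq:linear}
\big|\E[H(\widehat\xi^\ell_\star+x,\widehat X^\ell)]-\lambda_\ell x\big|\leq Cx^2,\quad x\in\R.
\end{equation}

\noindent\emph{Step~1. Comparison of the levels.}
Lemma~\ref{lmm:basic}(\ref{lmm:basic:strong}) gives $\|F_{\widehat X^\ell}-F_{X^0}\|_\infty\leq Ch_\ell$.
The quantiles are bounded, so \eqref{eq:drift} yields $|\widehat\xi^\ell_\star-\xi^0_\star|\leq Ch_\ell$.
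Comparing each pdf with a difference quotient of its cdf, of step $\sqrt{h_\ell}$, gives $\|f_{\widehat X^\ell}-f_{X^0}\|_\infty\leq C\sqrt{h_\ell}$.
Hence $|\lambda_\ell-\lambda_{\ell-1}|\leq C\sqrt{h_\ell}$.
\medskip

\noindent\emph{Step~2. A single recursion.}
Let $x^\ell_n:=\xi^\ell_n-\widehat\xi^\ell_\star$, and write $\gamma=\gamma_{n+1}$.
By Lemma~\ref{lmm:sa} with $\delta=0$, $\E[(x^\ell_n)^4]\leq C\gamma^2$ for all $n\geq0$.
By \eqref{eq:linear},
\begin{equation*}
|\E[x^\ell_{n+1}]|\leq|1-\lambda_\ell\gamma|\,|\E[x^\ell_n]|+C\gamma^2\leq(1-a\gamma+C\gamma^2)|\E[x^\ell_n]|+C\gamma^2.
\end{equation*}
Since $a\gamma_1>1$, Lemma~\ref{lmm:chung} gives $|\E[x^\ell_n]|\leq Cn^{-1}$.
\medskip

\noindent\emph{Step~3. A pair of recursions.}
Within the $\ell$-th pair, let $d_n:=x^\ell_n-x^{\ell-1}_n$.
By \eqref{eq:linear} and Steps~1 and~2,
\begin{equation*}
d_{n+1}=(1-\lambda_\ell\gamma)d_n-\gamma R_n-\gamma\Delta_{n+1},
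\end{equation*}
where $\Delta_{n+1}$ is a martingale increment, and $R_n$ is determined by the past, with
\begin{equation*}
|R_n|\leq C\big(\sqrt{h_\ell}|x^{\ell-1}_n|+(x^\ell_n)^2+(x^{\ell-1}_n)^2\big),
\qquad
\E[R_n^2]\leq C(h_\ell\gamma+\gamma^2).
\end{equation*}
The conditional variance of $\Delta_{n+1}$ is at most $C$ times the conditional probability that the two gradients differ.
Replace both virtual losses by $X^0$, using Lemma~\ref{lmm:basic}(\ref{lmm:basic:strong}).
This probability is then seen to be at most $C(h_\ell+|\xi^\ell_n-\xi^{\ell-1}_n|)\leq C(h_\ell+|d_n|)$.

Fix $\iota>0$ such that $(a-\iota)\gamma_1>1$.
We use $(x+y)^2\leq(1+\iota\gamma)x^2+(1+\frac1{\iota\gamma})y^2$ for the drift, and $C\gamma^2|d_n|\leq\iota\gamma d_n^2+C\gamma^3$ for the noise.
This gives
\begin{equation*}
\E[d_{n+1}^2]\leq\big(1-2(a-\iota)\gamma+C\gamma^2\big)\E[d_n^2]+C(h_\ell\gamma^2+\gamma^3).
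\end{equation*}
By Lemma~\ref{lmm:chung}, $\E[d_n^2]\leq C(h_\ell n^{-1}+n^{-2})$.
\medskip

\noindent\emph{Step~4. Conclusion.}
By telescoping, $\xi^\text{\rm ML}_\mathbf{N}-\widehat\xi^L_\star$ is the sum of $x^0_{N_0}$ and of the $d_{N_\ell}$ of the $L$ pairs, which are independent.
Its mean is at most $C\sum_\ell N_\ell^{-1}$ in absolute value, and its variance is at most $C\sum_\ell(h_\ell N_\ell^{-1}+N_\ell^{-2})$.
Finally, $|\widehat\xi^L_\star-\xi^0_\star|\leq Ch_L$.
\end{proof}

\section{Proofs of the Complexity Results}
\label{apx:cost}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The error is at most $\eps$ by \eqref{eq:L2}.
Within \eqref{eq:light}, $h_\ell\asymp\sqrt\eps$.
Within \eqref{eq:heavy}, $\ell\asymp|\ln\eps|$ and $h_\ell\asymp(\eps/|\ln\eps|)^\frac1{p-1}$.
It remains to multiply the bound of Lemma~\ref{lmm:basic}(\ref{lmm:basic:cost}), which is uniform in $\xi$, by $n$.
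\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:uncond}]
In this proof, the constants do not depend on $C_\mathrm{ad}$.
The Marcinkiewicz-Zygmund inequality, applied given $Y$, yields $\E[|\bar X_m-X^0|^p]\leq Cm^{-\frac p2}$.
By (P3), Markov's inequality and $r<2$,
\begin{equation*}
\P(\widehat X^\ell\neq\bar X_{m_\ell})\leq C\sum_{k<\ell}(m_k\psi_k^2)^{-\frac p2}\leq CC_\mathrm{ad}^{-p}=C\eps.
\end{equation*}
By \eqref{eq:sandwich}, Lemma~\ref{lmm:sa} applies with $X=\bar X_{m_\ell}$ and $\delta=C\eps$.
As $m_\ell^{-1}=h_{2\ell}\asymp\eps$, the error is $\OO(\eps)$.
The pdf of the $\bar X_m$ are bounded and $r>1$, so an iteration costs at most $m_0+C\sum_{k<\ell}m_k\psi_k\leq CC_\mathrm{ad}M^\ell\leq C\eps^{-\frac12-\frac1p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml:cost}]
For $\eps<h_0$, we have $\sum_\ell h_\ell/N_\ell\leq\eps^2$ and $\sum_\ell N_\ell^{-1}\leq2\eps^2/h_L\leq2M\eps$.
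The error is thus $\OO(\eps)$ by Proposition~\ref{prp:ml}.
By Lemma~\ref{lmm:basic}(\ref{lmm:basic:cost}), the cost is at most $C\sum_\ell N_\ell/h_\ell\leq C((L+1)^2\eps^{-2}+\eps^{-1})$, and $L\asymp|\ln\eps|$.
\end{proof}

\section{Proofs of the Optimality Results}
\label{apx:opt}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kl(u,v)$ be the relative entropy between the Bernoulli laws of means $u$ and $v$.
We use the standard bounds
\begin{equation}\label{eq:kl}
\frac{(u-v)^2}{2(u\vee v)}\leq\kl(u,v)\leq\frac{(u-v)^2}{v(1-v)}.
\end{equation}

\noindent\emph{Step~1. Reduction to one round.}
We follow Le Cam's two-point method.
Take two models $\P_0,\P_1$ of $\mathcal M_p$ whose VaRs differ by at least $4\eps$.
For a point $\xi$ and a stopping rule $T$, let $\pi_j:=\P_j(\bar X_T\geq\xi)$.
Suppose that, for some $\chi>0$,
\begin{equation}\label{eq:round}
\kl(\pi_0,\pi_1)\leq\chi\E_0[T]\quad\text{for all $\xi$ and $T$.}
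\end{equation}
Consider a single-level algorithm with error at most $\eps$ and finite cost on both models.
By the chain rule, the relative entropy between the two laws of the seed and of the gradients of the first $n$ rounds is at most $\chi$ times the cost under $\P_0$.
Rounds after termination contribute nothing.
Letting $n\uparrow\infty$, the same bound holds for the whole run.

By Chebyshev's inequality, under either model, the output is at distance less than $2\eps$ from the VaR of that model with probability at least $\frac34$.
The total variation distance between the two runs is thus at least $\frac12$.
By Pinsker's inequality, so is their relative entropy.
Hence the cost is at least $\frac1{2\chi}$.
\medskip

\noindent\emph{Step~2. Gaussian noise.}
Let $\varphi(Y,Z)=X^0+Z$, with $Z\sim\mathcal N(0,1)$.
Under $\P_0$, let $X^0$ have the standard logistic pdf $f_0$, translated so that its $\alpha$-quantile is $0$.
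Under $\P_1$, let its pdf be $f_0+g$, where $g$ is odd and
\begin{equation*}
g(x)=(x\wedge(s-x))^+\quad\text{for }x\geq0,\qquad s:=4\sqrt\eps.
\end{equation*}
For small $\eps$, both pdf are at most $1$, and at least $c$ on $[-1,1]$.
Both models then belong to $\mathcal M_p$, for $\Lambda$ and $a$ independent of $\eps$.
As $\P_1(X^0\leq0)=\alpha-s^2/4$, the VaRs differ by at least $4\eps$.

Let $\pi(x)$ and $t(x)$ be the probability of $\{\bar X_T\geq\xi\}$ and the mean of $T$, given $X^0=x$.
By Wald's identity, the relative entropy between the stopped samples under $x$ and under $-x$ is $2x^2t(x)$ when $t(x)<\infty$.
Hence $\kl(\pi(x),\pi(-x))\leq2x^2t(x)$.

Suppose that $\xi\geq0$.
The case $\xi<0$ is treated in the same way, with the complementary events.
Let $Z^*:=\sup_m\frac1m\sum_{i\leq m}Z^i$.
For $z>0$, $\P(Z^*\geq z)\leq\frac12\sum_{m\geq1}\e^{-mz^2/2}$.
Thus $\P(Z^*<1)>0$, and $\P(Z^*\geq z)\leq C\e^{-z}$ for all $z$.
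The infimum of the averages has the law of $-Z^*$.
It follows that, whatever the rule $T$,
\begin{equation*}
\sup_{|x|\leq s}\pi(x)\leq C\e^{-\xi},
\qquad
\pi_1\geq c\,\P_1(X^0>\xi+1)\geq c\e^{-\xi},
\qquad
1-\pi_1\geq c\,\P_1(X^0<-1)\geq c.
\end{equation*}
By \eqref{eq:kl}, $(\pi(x)-\pi(-x))^2\leq C\e^{-\xi}x^2t(x)$ for $0\leq x\leq s$.
The Cauchy-Schwarz inequality then gives
\begin{equation*}
(\pi_1-\pi_0)^2=\bigg(\int_0^sg(x)\big(\pi(x)-\pi(-x)\big)\dd x\bigg)^2
\leq C\e^{-\xi}s^5\int_0^st(x)\dd x\leq C\e^{-\xi}s^5\E_0[T].
\end{equation*}
By \eqref{eq:kl} again, \eqref{eq:round} holds with $\chi=C\eps^\frac52$.
\medskip

\noindent\emph{Step~3. Rare large cash flows.}
We adapt the two-point construction used for heavy-tailed means, as in \cite{DLLO16}.
Let $J:=\eps^{-\frac1{p-1}}$ and $\varpi:=5\eps/J$.
Let $W$ be standard logistic, $U$ Bernoulli of mean $\frac{1+\alpha}2$, and $Z$ Bernoulli of mean $\varpi$, all independent.
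The scenario is $(W,U)$, and the cash flow under $\P_j$ is
\begin{equation*}
W+jJZ\quad\text{if }U=1,
\qquad
W+J\quad\text{if }U=0.
\end{equation*}
The scenarios with $U=0$ serve to mask the large cash flows from queries at distant points $\xi$.

The noise has $p$-th conditional moment at most $2\varpi J^p=10$.
On $\{U=1\}$, the loss is $W+5j\eps$.
As $\eps\downarrow0$, the other component and its density vanish on compact sets.
Both VaRs thus converge to the quantile of $W$ at the level $\frac{2\alpha}{1+\alpha}$, and they differ by $(5+\oo(1))\eps$.
For small $\eps$, both models belong to $\mathcal M_p$, for $\Lambda$ and $a$ independent of $\eps$.

Couple the two models through the same $W$, $U$ and randomization of the rule.
Under $\P_0$, the cash flows of a scenario are all equal, so the gradient does not depend on $T$.
Under $\P_1$, they are at least as large.
Hence $\Delta:=\pi_1-\pi_0$ is the probability that the two gradients differ.
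We bound it in two ways.

First, the two runs coincide unless some $Z^i$ equals $1$ before the run under $\P_0$ has stopped.
That run is independent of the $Z^i$, so
\begin{equation}\label{eq:Delta:1}
\Delta\leq\varpi\E_0[T].
\end{equation}
Second, let again $Z^*:=\sup_m\frac1m\sum_{i\leq m}Z^i$, which now lies in $[0,1]$.
The gradients differ only if $\xi-JZ^*\leq W<\xi$.
The maximal inequality for reverse martingales gives $\P(Z^*>z)\leq\varpi/z$, so $\E[Z^*]\leq\varpi(1+|\ln\varpi|)$.
On $[\xi-J,\xi]$, the pdf of $W$ is at most $\omega:=\exp(-\xi^--(\xi-J)^+)$.
Therefore
\begin{equation}\label{eq:Delta:2}
\Delta\leq\omega J\E[Z^*]\leq C\omega\eps|\ln\eps|.
\end{equation}

Finally, $\pi_0\geq\P(U=0,W\geq\xi-J)$ and $1-\pi_0\geq\P(U=1,W<\xi)$, so $\pi_0(1-\pi_0)\geq c\omega$.
By \eqref{eq:Delta:2}, $\pi_1(1-\pi_1)\geq\pi_0(1-\pi_0)-\Delta\geq c\omega$ for small $\eps$.
Multiplying \eqref{eq:Delta:1} by \eqref{eq:Delta:2} and using \eqref{eq:kl}, we obtain \eqref{eq:round} with
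$\chi=C\varpi\eps|\ln\eps|=C\eps^{2+\frac1{p-1}}|\ln\eps|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
We take $\xi=0$ and $\sigma=1$.
The general case follows by an affine change of variable, which replaces $(f_\star,\Lambda)$ by $(\sigma f_\star,\sigma^2\Lambda)$.
For a stopping rule $T$, let $t(x)$ be the mean of $T$ and $\beta(x)$ the probability that $\bar X_T$ has the wrong sign, given $X^0=x$.
Set
\begin{equation*}
A(T):=\int_\R(t(x)-1)\dd x,\qquad B(T):=\int_\R|x|\beta(x)\dd x.
\end{equation*}
We view the cash flows as the unit increments of a Brownian motion $W$ with drift $x$.
By Brownian scaling, replacing $|x|$ by $\lambda|x|$ in \eqref{eq:K} changes the value to $\mathfrak K\lambda^\frac13$.
We call the resulting integral the \emph{risk} of a test.
By Pinsker's inequality, the error probabilities of a test at $x$ and $-x$ sum to at least $1-|x|\sqrt{\E_x[\tau]}$.
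Integrating over $x\in[1,2]$ shows that $\mathfrak K>0$.
\medskip

\noindent\emph{Step~1. Localization.}
We claim that, for each $d>0$, as $\lambda\uparrow\infty$ and uniformly in $T$,
\begin{equation}\label{eq:local}
\int_{-d}^d\big(t(x)-1+\lambda|x|\beta(x)\big)\dd x\geq\mathfrak K\lambda^\frac13-\OO(\lambda^\frac16).
\end{equation}
By conditioning, we may assume that $T$ is not randomized.
We turn it into a test that is also good for $|x|>d$.
Let $v:=\lambda^\frac16$ and $s_j:=2^{-\frac{3j}2}v$, $j\geq0$.
Say that look $j$ \emph{fires} if $|W_{s_j}|/s_j\geq2^{j-1}d$.
By the Borel-Cantelli lemma, only finitely many looks fire.
If some do, the test stops at the earliest one and guesses the sign of $W$.
Otherwise, it makes the guess of $T$ if $T\leq\lambda^2$, and guesses the sign of $W_{\lambda^2}$ if not.
We bound the contributions to its risk.
\begin{itemize}
\item
The time spent on the looks is at most $\sum_{j\geq0}s_j\ind{\text{look $j+1$ does not fire}}$.
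The probability of the $j$-th event has integral $2^{j+1}d$ in $x$, so this contributes $\OO(v)$.
\item
Look $j$ fires with the wrong sign with probability at most $\exp(-\frac12s_jx^2-\frac18vd^22^\frac j2)$.
This contributes at most $2\lambda\sum_js_j^{-1}\exp(-\frac18vd^22^\frac j2)=\oo(1)$.
\item
A wrong sign of $W_{\lambda^2}$ contributes at most $\lambda\int_\R|x|\e^{-\lambda^2x^2/2}\dd x=\oo(1)$.
\item
For $|x|>d$, look $0$ fails to fire with probability at most $\e^{-vx^2/8}$.
The rest of the test then contributes at most $\int_{|x|>d}(\lambda^2+\lambda|x|)\e^{-vx^2/8}\dd x=\oo(1)$.
\item
For $|x|\leq d$, the use of $T$ contributes at most $\int_{-d}^d(t(x)+\lambda|x|\beta(x))\dd x$.
\end{itemize}
The risk is at least $\mathfrak K\lambda^\frac13$, which proves \eqref{eq:local}.
Taking $T=1$ shows that $\mathfrak K<\infty$.
\medskip

\noindent\emph{Step~2. Lower bound.}
Since $f_\star^2<\Lambda$, for small $d$ there is an $f\in\mathcal D$ that is constant on $[-2d,2d]$.
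Let $g$ be odd, with $g(x)=\Lambda(x\wedge(2d-x))^+$ for $x\geq0$.
If $\Lambda d\leq f_\star$, then $f\pm g\in\mathcal D$.
The signed biases under these two pdf differ by $2\int_\R\beta|g|$.
Hence
\begin{equation*}
\Bias(T)\geq\Lambda\int_{-d}^d|x|\beta(x)\dd x,
\qquad
\Work(T)\geq f_\star\int_{-d}^dt(x)\dd x.
\end{equation*}
If $\Bias(T)\leq\delta$, then \eqref{eq:local} gives $\Work(T)\geq f_\star(\mathfrak K\lambda^\frac13-\lambda\delta/\Lambda-\OO(\lambda^\frac16))$.
Choosing $\lambda=(\frac{\mathfrak K\Lambda}{3\delta})^\frac32$ yields $\Work(T)\geq(2-\oo(1))(\frac{\mathfrak K}3)^\frac32f_\star\sqrt{\Lambda/\delta}$.
\medskip

\noindent\emph{Step~3. The Bayes rule.}
This step is classical \cite{Che72}.
Under the flat prior, $\bar X_1$ is distributed according to the Lebesgue measure.
Given the first $m$ cash flows, $x$ has law $\mathcal N(\bar X_m,\frac1m)$, and $\bar X_{m+1}-\bar X_m$ has law $\mathcal N(0,\frac1{m(m+1)})$.
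A guess $\pm$ has penalty $\frac\lambda2(|x|\mp x)$.
The sign of $\bar X_T$ is thus the best guess, and minimizing $A+\lambda B$ amounts to maximizing $\E[\frac\lambda2|\bar X_T|-T\,|\,\bar X_1]$.
From $m=\lceil\frac\lambda2\rceil$ on, $\frac\lambda2|\bar X_m|-m$ is a supermartingale, so it is optimal to stop there.
By backward induction, $T_\lambda$ is optimal, also among randomized rules.

By induction in \eqref{eq:bellman}, $w_m$ is even, is $\frac\lambda2$-Lipschitz, and equals $\frac\lambda2|y|$ for large $|y|$.
Hence $w_m(y)-\frac\lambda2|y|$ is non-negative and non-increasing in $|y|$.
It vanishes on a set of the form $\{|y|\geq\psi\}$, so $T_\lambda$ is a threshold strategy.

A test with stopping time $\tau$ gives the rule $T=\lfloor\tau\rfloor+1$, with the Brownian bridges between integer times acting as an independent randomization.
We have $T-1\leq\tau$, and the sign of $\bar X_T$ is at least as good a guess as that of the test.
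Therefore
\begin{equation}\label{eq:bayes}
A(T_\lambda)+\lambda B(T_\lambda)\leq\mathfrak K\lambda^\frac13.
\end{equation}

\noindent\emph{Step~4. Upper bound.}
Let $(A_*,B_*)$ be a limit point of the bounded family $(\lambda^{-\frac13}A(T_\lambda),\lambda^\frac23B(T_\lambda))$ as $\lambda\uparrow\infty$.
Apply \eqref{eq:local} to $T_\lambda$, with $u\lambda$ in place of $\lambda$.
This gives $A_*+uB_*\geq\mathfrak Ku^\frac13$ for all $u>0$, with equality at $u=1$ by \eqref{eq:bayes}.
The line is thus tangent to the curve at $u=1$, so
\begin{equation*}
A(T_\lambda)\sim\frac{2\mathfrak K}3\lambda^\frac13,\qquad B(T_\lambda)\sim\frac{\mathfrak K}3\lambda^{-\frac23}.
\end{equation*}
Subtracting \eqref{eq:local} from \eqref{eq:bayes} also gives $\int_{|x|>d}(t(x)-1)\dd x=\OO(\lambda^\frac16)$ for $T_\lambda$, for each $d>0$.
Every $f\in\mathcal D$ is at most $f_\star+\Lambda d$ on $[-d,d]$, and at most $\sqrt\Lambda$ everywhere.
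Letting $d\downarrow0$ after $\lambda\uparrow\infty$, we get
\begin{equation*}
\Work(T_\lambda)\leq(1+\oo(1))f_\star\frac{2\mathfrak K}3\lambda^\frac13.
\end{equation*}
For $T_\lambda$, the function $\beta$ is even.
The bias under $f$ is then $|\int_0^\infty\beta(x)(f(-x)-f(x))\dd x|$, which is at most $\Lambda B(T_\lambda)$.
Hence $\Bias(T_\lambda)\leq\delta$ for some $\lambda\sim(\frac{\mathfrak K\Lambda}{3\delta})^\frac32$, and the work of this rule matches the bound of Step~2.
\end{proof}

\end{document}
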